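\documentclass[12pt]{amsart}

\usepackage{geometry,enumitem,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CC}{\textnormal{\textbf{[C]}}}
\newcommand{\DD}{\textnormal{\textbf{[D]}}}

\title[Free end time transport with monotone running costs]{Optimal Maps and Barriers for Free End Time Transport with Monotone Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the Monge problem for transport with controlled dynamics and free end time when the running cost is monotone in time. The monotonicity need not be strict, and the supports of the marginals may overlap. For an absolutely continuous source, exactly one optimal plan stops at the hitting time of a barrier, the common mass being left at rest if the cost is non-increasing. Its end time is extremal in the convex order. For strictly monotone costs we also prove the uniqueness of the Eulerian minimizer, which was conjectured by Ghoussoub, Kim and Palmer. Within a class of radial examples, monotonicity is also necessary for the existence of optimal maps.
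\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In order to let each particle of a transported distribution choose its own travel time, Ghoussoub, Kim and Palmer \cite{GKP} introduced the cost
\begin{equation}\label{eq:c}
c(x,y)=\inf_{\tau,A(\cdot)}\Big\{\int_0^\tau K(t,\gamma,A)\,dt;\ \dot\gamma=f(\gamma,A),\ \gamma(0)=x,\ \gamma(\tau)=y\Big\}
\end{equation}
on $\R^n\times\R^n$, together with the problem
\[
V(\mu,\nu)=\inf\Big\{\int c\,d\pi;\ \pi\in\Pi(\mu,\nu)\Big\},
\]
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. Optimal paths follow the flow of the Hamiltonian
\begin{equation}\label{eq:H}
H(t,q,p)=\sup_{A\in\bA}\big\{p\cdot f(q,A)-K(t,q,A)\big\}
\end{equation}
and end at a time when $H=0$.

The main result of that paper \cite[Theorem 5.5]{GKP} concerns a smooth superlinear $H$, a running cost $K$ that is \emph{strictly} monotone in time, and measures with \emph{disjoint supports}. If one of the measures is absolutely continuous, it gives a unique optimal plan, which lies on a graph and stops on the free boundary of a Hamilton--Jacobi obstacle problem. The reason is that $H$ vanishes only once along each trajectory. The authors conjectured that the Eulerian formulation then also has a unique minimizer \cite[Remark 5.6]{GKP}. The theory was later extended to boundary tariffs \cite{DGP} and to diffusions \cite{DGKP}.

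At the other extreme, $K$ does not depend on time. Then $H$ vanishes along entire optimal paths, and the problem has the degeneracy of Monge's cost $|x-y|$, for which optimal maps were constructed in \cite{EG}, \cite{CFM}, \cite{TW}. Time-independent Tonelli Lagrangians were treated by Bernard and Buffoni \cite{BB} and by Figalli \cite{Fi}, using a decomposition into transport rays. Assouline and Manini \cite{AM} recently carried this localization over to extended-real-valued Lagrangians. For translation invariant costs, Bianchini and Bardelloni \cite{BiBa} obtained optimal maps without strict convexity, and Pegon, Piazzoli and Santambrogio \cite{PPS} treated strictly concave functions of the distance with overlapping marginals.

In this paper the running cost is only assumed to be non-decreasing, or non-increasing, in time. For instance, it may rise in one region during one period and be stationary elsewhere. No regularity is required of the set where $\partial_tK=0$, and the supports of $\mu$ and $\nu$ may overlap. In Theorem~\ref{thm:main} we prove the following, where the common mass $\mu\wedge\nu$ is first removed if $K$ is non-increasing.
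\begin{itemize}
\item If $\mu$ is absolutely continuous, there is an optimal map, given by the Hamiltonian flow stopped at the hitting time of a barrier. There may be many optimal plans, but only one has this form. Its end time is the least (for non-decreasing $K$) or the greatest (for non-increasing $K$) in the convex order.
\item If $\nu$ is absolutely continuous, a distinguished optimal plan lies on a graph over the target.
\item If $K$ is strictly monotone, the optimal plan is unique in both situations, and the conjecture on the Eulerian formulation holds.
\end{itemize}
The Legendre condition $D_p^2H>0$ is needed only at points where $H=\partial_tH=0$. It is therefore vacuous when $\partial_tK$ does not vanish.

As in \cite{AP}, \cite{AKP}, \cite{BB}, we select a plan by a secondary variational problem. This excludes \emph{stop-go pairs}, a notion due to Beiglb\"ock, Cox and Huesmann \cite{BCH}. For non-decreasing $K$, it means that no particle travels through a point where another one has stopped earlier. The barriers so obtained are deterministic analogues of those in the Skorokhod embedding problem \cite{Root}, \cite{Rost}, and their uniqueness follows from an argument of Loynes \cite{Lo}.

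The difficulty is to produce a stop-go pair when mass splits. In the stationary case one finds it on a transport ray. Here the Hamiltonian system is not invariant under time shifts, so that paths which cross at different times have no evident reason to follow a common curve. The main new step is Proposition~\ref{prop:rigid}, which shows that they do coincide, up to the time shift, if the crossing occurs shortly after a point where the cheaper path could have stopped.

Sections~\ref{sec:dual} and \ref{sec:euler} treat the dual problem and the Eulerian formulation. Section~\ref{sec:conditions} contains the estimates along optimal paths, and Section~\ref{sec:barrier} the main theorem. In Section~\ref{sec:examples} we compare it with classical problems and show that monotonicity cannot be omitted.

\section{The primal problem and its dual potentials}\label{sec:dual}

Throughout, $\R^+=[0,\infty)$, and $\mu$, $\nu$ are probability measures on $\R^n$ with compact supports $X$, $Y$. The control set $\bA\subset\R^m$ is closed, $f$ and $K$ are continuous, and the supremum in \eqref{eq:H} is attained. A \emph{characteristic} is a solution $z=(q,p)$ of $\dot q=D_pH$, $\dot p=-D_qH$. We make the following standing assumptions.
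\begin{enumerate}[label=\textbf{H\arabic*}]
\item\label{h1} $H$ is of class $C^2$, and every characteristic extends to all of $\R^+$.
\item\label{h2} $H$ is bounded above on $[0,T]\times\R^n\times\{|p|\le r\}$ for all $T$ and $r$. Moreover $H/|p|\to\infty$ as $|p|\to\infty$, locally uniformly in $(t,q)$.
\item\label{h3} $K>0$ for $t>0$, and $\int_0^\infty\inf_{q,A}K(t,q,A)\,dt=\infty$.
\item\label{h4} Every point where $H=\partial_tH=0$ belongs to
\[
\cU=\{(t,q,p);\ D_p^2H(t,q,p)\text{ is positive definite}\}.
\]
\end{enumerate}
We also assume that we are in one of two cases.
\begin{description}
\item[C] The compounded case, in which $K$ is non-decreasing in $t$. We write $t\prec t'$ for $t<t'$.
\item[D] The discounted case, in which $K$ is non-increasing in $t$. We write $t\prec t'$ for $t>t'$.
\end{description}
In both cases $t\preceq t'$, meaning $t\prec t'$ or $t=t'$, implies $K(t,\cdot)\le K(t',\cdot)$.

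\begin{remark}
Attainment in \eqref{eq:H}, {\normalfont\ref{h2}} and {\normalfont\ref{h3}} follow from the hypotheses of \cite[Theorem 5.5]{GKP}. That theorem works with a smooth $H$ and a globally defined flow, which we have made explicit in {\normalfont\ref{h1}}. Strict monotonicity is used there in the form $\partial_tK>0$ or $\partial_tK<0$; see the proof of \cite[Lemma 5.2]{GKP}. If $\partial_tK$ is continuous and never vanishes, then $\partial_tH$ never vanishes and {\normalfont\ref{h4}} is empty. Hypothesis {\normalfont\ref{h4}} also holds for every Tonelli Hamiltonian.
\end{remark}

Let $L(t,q,v)=\sup_p\{p\cdot v-H(t,q,p)\}$. By \ref{h1} and \ref{h2}, $L$ is locally Lipschitz and strictly convex in $v$, and
\begin{equation}\label{eq:super}
L(t,q,v)\ge r|v|-C_{T,r}\qquad\text{for } t\le T.
\end{equation}
We have
\begin{equation}\label{eq:LK}
L(t,q,v)=\min\{K(t,q,A);\ f(q,A)=v\}.
\end{equation}
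Indeed, the inequality $\le$ follows from \eqref{eq:H}. Given $v$, choose $p$ with $D_pH(t,q,p)=v$ and a maximizer $A$ in \eqref{eq:H}. Then $f(q,A)=D_pH(t,q,p)=v$ and $K(t,q,A)=p\cdot v-H(t,q,p)=L(t,q,v)$.

We fix a Borel selection $\mathbf a(t,q,v)$ of minimizers in \eqref{eq:LK}. Note that $L>0$ for $t>0$, and that
\begin{equation}\label{eq:mono}
L(t,\cdot)\le L(t',\cdot),\qquad H(t,\cdot)\ge H(t',\cdot)\qquad\text{for } t\prec t'.
\end{equation}
The first inequality is strict if $K$ is strictly monotone.

A \emph{stopped path} is a pair $\omega=(\gamma,\tau)\in C(\R^+;\R^n)\times\R^+$ with $\gamma$ constant on $[\tau,\infty)$. For any curve $\gamma$, we also write $(\gamma,\tau)$ for that curve stopped at $\tau$. The action is
\[
I(\omega)=\int_0^\tau L(t,\gamma,\dot\gamma)\,dt,
\]
with $I=\infty$ if $\gamma$ is not absolutely continuous. By \eqref{eq:LK}, $c(x,y)$ is the infimum of $I$ over stopped paths from $x$ to $y$.

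\begin{lemma}\label{lem:paths}
This infimum is attained, and $c$ is locally Lipschitz. A minimizer with $\tau>0$ is, on $[0,\tau]$, the projection of a characteristic $z=(\gamma,p)$ with $H(\tau,z(\tau))=0$. Moreover, let $u$ be a continuous function.
\begin{enumerate}
\item If the path minimizes $u(\gamma(0))+I$ among paths ending at $y$, and $u$ is differentiable at $x$, then $z$ can be chosen with $p(0)=\nabla u(x)$.
\item If it minimizes $I-u(\gamma(\tau))$ among paths starting at $x$, and $u$ is differentiable at $y$, then $z$ can be chosen with $p(\tau)=\nabla u(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{h3} and \eqref{eq:super}, paths of bounded action have bounded end times, bounded lengths and equi-integrable velocities. Tonelli's lower semicontinuity theorem therefore gives a minimizer.

Consider first a Lipschitz minimizer, with fixed or free end time. It is optimal for the control problem with control $\alpha\in\R^n$, velocity $F=D_pH(t,q,\alpha)$ and running cost $k=\alpha\cdot F-H(t,q,\alpha)=L(t,q,F)$. These data are $C^1$, and the control can be taken bounded and measurable. Pontryagin's maximum principle \cite{P} gives $\lambda_0\in\{0,1\}$ and an arc $p$, not both zero, such that
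\[
\dot p=-D_q(p\cdot F-\lambda_0k)
\]
and $\alpha(t)$ maximizes $p\cdot F-\lambda_0k$ for a.e.\ $t$. As $F(t,q,\cdot)$ is onto $\R^n$, we have $\lambda_0=1$. Maximality then says that $p\cdot\dot\gamma-L(t,\gamma,\dot\gamma)=H(t,\gamma,p)$, so $\dot\gamma=D_pH(t,\gamma,p)$. The function
\[
q\mapsto H(t,q,p)-p\cdot F(t,q,\alpha)+k(t,q,\alpha)
\]
is non-negative and vanishes at $\gamma(t)$, so $\dot p=-D_qH(t,\gamma,p)$. The transversality condition for a free end time is $H(\tau,z(\tau))=0$. Those for a free end point give (1) and (2), once $u$ is replaced by a $C^1$ function that touches it from above at $x$, respectively from below at $y$.

We now show that every minimizer is Lipschitz. We use the following theorem of Clarke and Vinter \cite[Theorem 2.1]{CV}. For a locally Lipschitz Lagrangian that is convex and uniformly superlinear in $v$, a minimizer with fixed end points on $[0,\tau]$ is Lipschitz near every $t$ at which
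\[
\liminf_{a,b\to t,\ a\le t\le b,\ a<b}\frac{|\gamma(b)-\gamma(a)|}{b-a}<\infty.
\]
These times thus form a relatively open set of full measure. Let $O$ be one of its components and $t_0$ an interior point of $O$. On each compact subinterval of $O$ around $t_0$, $\gamma$ is the projection of a characteristic. The corresponding values $p(t_0)$ lie in the compact set $\{p;\ D_pH(t_0,\gamma(t_0),p)=\dot\gamma(t_0)\}$. By \ref{h1}, these characteristics are uniformly bounded on $[0,\tau]$. Hence $\gamma$ is Lipschitz on $\overline O$, so $\overline O=O=[0,\tau]$.

Finally, let $x,y$ range over a ball. The condition $H(\tau,z(\tau))=0$ bounds $p(\tau)$, and so the minimizers have uniformly bounded speeds. Translating a minimizer gives $c(x+\xi,y+\xi)\le c(x,y)+C|\xi|$ for $|\xi|\le1$. Appending a segment of unit speed gives $c(x,y+\xi)\le c(x,y)+C|\xi|$. Thus $c$ is locally Lipschitz.
\end{proof}

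A \emph{dynamic plan} is a probability measure $P$ on stopped paths under which $\gamma(0)$ has law $\mu$ and $\gamma(\tau)$ has law $\nu$. By a measurable selection of minimizers, every $\pi\in\Pi(\mu,\nu)$ is the law of the end points under a dynamic plan with $\int I\,dP=\int c\,d\pi$. Hence $\min\int I\,dP=V(\mu,\nu)$, and we call the minimizers \emph{optimal}.

Kantorovich duality \cite[Theorem 5.10]{V} provides $\phi_0\in C(X)$ and $\psi_0\in C(Y)$ with $\psi_0(y)-\phi_0(x)\le c(x,y)$ and $\int\psi_0\,d\nu-\int\phi_0\,d\mu=V(\mu,\nu)$. Put
\[
\psi(y)=\min\Big\{\max_Y\psi_0,\ \min_{x\in X}\big[\phi_0(x)+c(x,y)\big]\Big\},\qquad y\in\R^n.
\]
This function is bounded and locally Lipschitz. As in \cite{GKP}, we introduce the value function
\[
J(t,q)=\sup\Big\{\psi(\gamma(\tau))-\int_t^\tau L(r,\gamma,\dot\gamma)\,dr;\ \tau\ge t,\ \gamma(t)=q\Big\},\qquad \phi=J(0,\cdot).
\]
Stopping at once, shifting paths in time and concatenating them give
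\begin{gather}
\psi\le J(t',\cdot)\le J(t,\cdot)\le\sup\psi\qquad\text{for } t\preceq t',\label{eq:J}\\
J(b,\gamma(b))-J(a,\gamma(a))\le\int_a^bL(t,\gamma,\dot\gamma)\,dt\qquad\text{for } a\le b.\label{eq:DP}
\end{gather}
We say that $\gamma$ is \emph{calibrated} on $[a,b]$ if equality holds in \eqref{eq:DP}. It is then calibrated on every subinterval. Let
\[
\cC=\big\{\omega=(\gamma,\tau);\ \gamma(0)\in X,\ I(\omega)=\psi(\gamma(\tau))-\phi(\gamma(0))\big\}.
\]
By \eqref{eq:J} and \eqref{eq:DP}, a path starting in $X$ belongs to $\cC$ if and only if it is calibrated on $[0,\tau]$ and $J(\tau,\gamma(\tau))=\psi(\gamma(\tau))$.

\begin{proposition}\label{prop:dual}
The function $\phi$ is locally Lipschitz and $\cC$ is compact. A dynamic plan is optimal if and only if it is concentrated on $\cC$.
\end{proposition}

\begin{proof}
In $\phi(x)=\sup_y[\psi(y)-c(x,y)]$ we may restrict to $c(x,y)\le\sup\psi-\inf\psi$, which bounds $|y-x|$. So $\phi$ is locally Lipschitz. Every stopped path satisfies
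\begin{equation}\label{eq:weak}
I(\omega)\ge\psi(\gamma(\tau))-\phi(\gamma(0)).
\end{equation}
Since $I$ is lower semicontinuous, $\cC$ is closed. Since $I$ is bounded on $\cC$, it is compact. Finally, $\psi\ge\psi_0$ on $Y$ and $\phi\le\phi_0$ on $X$, so $\int\psi\,d\nu-\int\phi\,d\mu\ge V(\mu,\nu)$. Integrating \eqref{eq:weak} shows that equality holds, and gives the last assertion.
\end{proof}

\section{From the Eulerian formulation to stopped paths}\label{sec:euler}

The Eulerian problem of \cite{GKP} has two unknowns. One is a Borel family $\rho=(\rho_t)_{t\ge0}$ of sub-probability measures on $\R^n\times\bA$, defined up to a null set of times. The other is a probability measure $\tilde\rho$ on $\R^+\times\R^n$ with second marginal $\nu$. The pair is \emph{admissible} if its cost $\iint K\,d\rho_t\,dt$ is finite and
\begin{equation}\label{eq:cont}
\int w\,d\tilde\rho=\int w(0,\cdot)\,d\mu+\iint\big(\partial_tw+f\cdot\nabla w\big)\,d\rho_t\,dt
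\end{equation}
for all $w\in C^1_c(\R^+\times\R^n)$. By \eqref{eq:super} and \eqref{eq:LK}, finite cost implies $\int_0^T\!\int|f|\,d\rho_t\,dt<\infty$ for every $T$. We denote by $m_t$ the spatial marginal of $\rho_t$, and by $v(t,q)$ the conditional mean of $f(q,A)$ under $\rho_t$ given $q$.

\begin{proposition}\label{prop:euler}
The minimal cost of an admissible pair is $V(\mu,\nu)$. For every minimizing pair there is an optimal dynamic plan $P$ such that:
\begin{enumerate}
\item $\tilde\rho$ is the law of $(\tau,\gamma(\tau))$;
\item for a.e.\ $t$, $m_t$ is the image of $P|_{\{\tau>t\}}$ under $\omega\mapsto\gamma(t)$;
\item $P$-a.e.\ path satisfies $\dot\gamma=v(t,\gamma)$ a.e.\ on $[0,\tau]$.
\end{enumerate}
Moreover, $f(q,A)=v(t,q)$ and $K(t,q,A)=L(t,q,v(t,q))$ hold $\rho_t\,dt$-a.e.
\end{proposition}

\begin{proof}
Given an optimal dynamic plan, define $\tilde\rho$ by (1), and let $\rho_t$ be the image of $P|_{\{\tau>t\}}$ under $\omega\mapsto(\gamma(t),\mathbf a(t,\gamma(t),\dot\gamma(t)))$. This pair is admissible by the chain rule, and its cost is $V(\mu,\nu)$.

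Conversely, take any admissible pair. We give each particle a clock $r$ that stops with it. On $\R\times\R^n$, set
\[
\hat m_t=\delta_t\otimes m_t+\tilde\rho|_{[0,t]\times\R^n},\qquad \mathbf b(t,r,q)=1_{\{r=t\}}\,(1,v(t,q)).
\]
For all but countably many $t$, the field $\mathbf b(t,\cdot)$ vanishes almost everywhere for the second summand of $\hat m_t$. For a test function $u(t,r,q)$, apply \eqref{eq:cont} to $w(t,q)=u(t,t,q)$. This gives
\begin{align*}
\iint(\partial_tu+\mathbf b\cdot\nabla_{r,q}u)\,d\hat m_t\,dt
&=\int\Big[u(r,r,q)+\int_r^\infty\partial_tu(t,r,q)\,dt\Big]d\tilde\rho-\int u(0,0,\cdot)\,d\mu\\
&=-\int u(0,0,\cdot)\,d\mu.
\end{align*}
Thus $\hat m_t$ solves the conservative continuity equation with velocity $\mathbf b$ and initial datum $\delta_0\otimes\mu$, and $\int_0^T\!\int|\mathbf b|\,d\hat m_t\,dt<\infty$ for every $T$.

The superposition principle \cite{AC} states that such a non-negative solution is, for a.e.\ $t$, the law at time $t$ of a random absolutely continuous integral curve $(r(\cdot),\gamma(\cdot))$ of $\mathbf b$ with the given initial law. (One applies it on successive unit intervals and glues the resulting laws.) Along such a curve, $r(0)=0$ and $t-r(t)$ is non-decreasing. Hence $r(t)=\min(t,\tau)$ for some $\tau\in[0,\infty]$, with $\dot\gamma=v(t,\gamma)$ before $\tau$ and $\dot\gamma=0$ afterwards.

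Restricting $\hat m_t$ to $\{r<t\}$ and letting $t\to\infty$ gives $\tau<\infty$ almost surely, and (1). Restricting it to $\{r=t\}$ gives (2). We have obtained a dynamic plan $P$ satisfying (1)--(3). By Jensen's inequality and \eqref{eq:LK},
\[
V(\mu,\nu)\le\int I\,dP=\iint L(t,q,v)\,dm_t\,dt\le\iint L(t,q,f)\,d\rho_t\,dt\le\iint K\,d\rho_t\,dt.
\]
For a minimizing pair these are all equalities. The last assertion follows from the strict convexity of $L$ in $v$.
\end{proof}

\section{Optimality conditions along characteristics}\label{sec:conditions}

If $\phi$ is differentiable at $x$, we denote by $z_x=(\gamma_x,p_x)$ the characteristic with $z_x(0)=(x,\nabla\phi(x))$. The first lemma shows that the end time can be ambiguous only where the Legendre condition holds.

\begin{lemma}\label{lem:zero}
\begin{enumerate}
\item Let $\phi$ be differentiable at $x$. Every path of $\cC$ starting at $x$ has the form $(\gamma_x,\tau)$. Suppose that two of them have end times $t_1<t_2$, with $t_1>0$ in case \DD. Then $(t,z_x(t))\in\cU$ for $t\in[t_1,t_2]$.
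\item Let $\psi$ be differentiable at $y$. A path of $\cC$ ending at $y$ at time $\tau$ follows the characteristic with $z(\tau)=(y,\nabla\psi(y))$. Suppose that two of them have end times $t_1\prec t_2$, with $t_2>0$. Then $(t_2,y,\nabla\psi(y))\in\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau>0$, Lemma~\ref{lem:paths} and \eqref{eq:weak} identify the characteristics, and show that $H=0$ at the end time. If $\tau=0$, then $x=y$ and $\phi(x)=\psi(x)$. Applying \eqref{eq:weak} to short segments gives, for every $v$,
\[
\phi(x)-\phi(x-hv)\le hL(0,x,v)+o(h),\qquad \psi(x+hv)-\psi(x)\le hL(0,x,v)+o(h).
\]
So $H\le0$ at the end time in this case, in both (1) and (2).

In (1), the function $H(t,z_x(t))$ has derivative $\partial_tH(t,z_x(t))$. It is therefore non-increasing in case \CC{} and non-decreasing in case \DD. It vanishes at $t_2$. At $t_1$ it is non-positive in case \CC{} and zero in case \DD. Hence it vanishes on $[t_1,t_2]$, as does its derivative, and \ref{h4} applies.

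In (2), we have $H(t_1,y,\nabla\psi(y))\le0=H(t_2,y,\nabla\psi(y))$. By \eqref{eq:mono}, $H(\cdot,y,\nabla\psi(y))$ vanishes between $t_1$ and $t_2$, and \ref{h4} applies again.
\end{proof}

We say that a function $u$ on $\R^n$ has an \emph{upper $\Lambda$-bound} at $(q,p)$ if
\[
u(q+\xi)\le u(q)+p\cdot\xi+\Lambda|\xi|^2\qquad\text{for all }\xi\in\R^n.
\]
It has a \emph{lower $\Lambda$-bound} there if $u(q+\xi)\ge u(q)+p\cdot\xi-\Lambda|\xi|^2$ for all $\xi$. The next two lemmas are local forms of standard estimates in the theory of Mather \cite{Ma} and Fathi \cite{Fa}.

\begin{lemma}\label{lem:bounds}
For every compact $\cK\subset\cU$ and $\eta>0$ there is $\Lambda>0$ with the following property. Let $z=(\gamma,p)$ be a characteristic such that $(t,z(t))\in\cK$ on $[a,a+\eta]$ and $\gamma$ is calibrated on this interval. Then $J(a+\eta,\cdot)$ has an upper $\Lambda$-bound at $z(a+\eta)$, and $J(a,\cdot)$ has a lower $\Lambda$-bound at $z(a)$.
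\end{lemma}

\begin{proof}
The map $(t,q,p)\mapsto(t,q,D_pH)$ has convex fibres. It is therefore a $C^1$ diffeomorphism from $\cU$ onto a relatively open set. On that set $L$ is $C^2$, with $D_vL=p$ and $D_qL=-D_qH$. For $|\xi|$ below a threshold depending on $\cK$ and $\eta$, Taylor's formula shows that the action of $\gamma(t)+\xi(t-a)/\eta$ on $[a,a+\eta]$ exceeds that of $\gamma$ by at most $p(a+\eta)\cdot\xi+C|\xi|^2$. Calibration and \eqref{eq:DP} then give the upper bound for such $\xi$. The curve $\gamma(t)+\xi(a+\eta-t)/\eta$ gives the lower bound. Since $J$ and $p$ are bounded, both bounds hold for all $\xi$ with a larger constant.
\end{proof}

\begin{lemma}\label{lem:slopes}
Suppose that $u$ has both $\Lambda$-bounds at $(q,p)$, and $u'$ has both $\Lambda$-bounds at $(q',p')$.
\begin{enumerate}
\item If $q=q'$ and $u'\le u$, then $|p-p'|^2\le8\Lambda\,(u(q)-u'(q))$.
\item If $u=u'$, then $|p-p'|\le6\Lambda|q-q'|$.
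\end{enumerate}
\end{lemma}

\begin{proof}
In (1) we have $(p'-p)\cdot\xi-2\Lambda|\xi|^2\le u(q)-u'(q)$, and we take $\xi=(p'-p)/(4\Lambda)$. In (2) we may assume, by (1), that $d=q-q'\ne0$. Bound $u(q+\xi)$ from above using $(q,p)$ and from below using $(q',p')$, and bound $u(q)$ from above using $(q',p')$. This gives
\[
(p'-p)\cdot\xi\le\Lambda\big(|d+\xi|^2+|d|^2+|\xi|^2\big).
\]
Now maximize over $|\xi|=|d|$.
\end{proof}

We come to the rigidity statement. It compares two characteristics that reach the same point at different times. Their distance is controlled by the square root of the saving made by travelling at the cheaper time. Optimality bounds this saving in turn by a quadratic expression in their difference. On a short interval the two bounds force the saving to vanish.

\begin{proposition}\label{prop:rigid}
Given $T,\Lambda>0$ and a closed ball $B\subset\R^{2n}$, there is $\varepsilon_0>0$ with the following property. Let $[a,b]$ and $[a+h,b+h]$ lie in $[0,T]$, with $0<b-a\le\varepsilon_0$ and $a\prec a+h$. Let $\tilde z=(\tilde q,\tilde p)$ and $z=(q,p)$ be characteristics with values in $B$ on the first and the second interval, respectively. Assume that:
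\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\tilde q(b)=q(b+h)=:y$, and $|\tilde p(b)-p(b+h)|^2\le8\Lambda\,\big(J(b,y)-J(b+h,y)\big)$;
\item $J(a,\tilde q(a))=\psi(\tilde q(a))$;
\item $q$ is calibrated on $[a+h,b+h]$, and $J(a+h,\cdot)$ has an upper $\Lambda$-bound at $z(a+h)$.
\end{enumerate}
Then $\tilde z(t)=z(t+h)$ for all $t\in[a,b]$.
\end{proposition}

\begin{proof}
Let $M\ge1$ bound the first and second derivatives of $H$ with respect to $(q,p)$, for $t\le T$ and within distance $1$ of $B$. Set
\[
H_h(t,\cdot)=H(t+h,\cdot),\qquad \Delta=H-H_h.
\]
By \eqref{eq:mono}, $\Delta\ge0$. For $w\in B$, Taylor's formula at the point $w-\nabla\Delta(t,w)/(2M)$ gives Glaeser's inequality
\begin{equation}\label{eq:glaeser}
|\nabla\Delta(t,w)|^2\le4M\,\Delta(t,w).
\end{equation}
Write $\ell=b-a$ and $\delta(t)=(\delta q,\delta p)(t)=\tilde z(t)-z(t+h)$. Define
\begin{gather*}
D=J(b,y)-J(b+h,y),\qquad N=\int_a^b\Delta(t,\tilde z)\,dt,\qquad Q=D+N,\\
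S=\sup_{[a,b]}|\delta|,\qquad \Sigma=\int_a^b|\dot\delta|\,dt.
\end{gather*}
Both $D$ and $N$ are non-negative. Below, $C$ depends only on $M$ and $\Lambda$.

We first bound $\delta$ in terms of $Q$. The curve $z(\cdot+h)$ is a characteristic of $H_h$, so $|\dot\delta|\le M|\delta|+|\nabla\Delta(t,\tilde z)|$. By \eqref{eq:glaeser}, the Cauchy--Schwarz inequality and (i),
\[
\Sigma\le M\ell S+\sqrt{4M\ell N},\qquad S\le|\delta(b)|+\Sigma\le\sqrt{8\Lambda D}+\Sigma.
\]
If $M\ell\le1/2$, it follows that
\begin{equation}\label{eq:SS}
S\le C\sqrt Q,\qquad \Sigma\le C\sqrt{\ell Q}.
\end{equation}

We next bound $Q$ in terms of $\delta$. Let $I_0$ be the action of $\tilde q$ on $[a,b]$, and $I_h$ that of $q$ on $[a+h,b+h]$. Using in turn \eqref{eq:DP} with (ii), then \eqref{eq:J}, and then the two parts of (iii), we get
\begin{align*}
J(b,y)-I_0&\le\psi(\tilde q(a))\le J(a+h,\tilde q(a))\\
&\le J(b+h,y)-I_h+p(a+h)\cdot\delta q(a)+\Lambda|\delta q(a)|^2.
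\end{align*}
Since $\delta q(b)=0$, we have $|\delta q(a)|\le\Sigma$. Thus
\begin{equation}\label{eq:D}
D\le I_0-I_h+p(a+h)\cdot\delta q(a)+\Lambda\Sigma^2.
\end{equation}
Along a characteristic, $L=p\cdot\dot q-H$. Hence
\[
I_0+N=\int_a^b\big[\tilde p\cdot\dot{\tilde q}-H_h(t,\tilde z)\big]\,dt.
\]
Expand the integrand around $z(t+h)$. By Hamilton's equations for $H_h$, the terms linear in $\delta$ add up to $\frac{d}{dt}[p(t+h)\cdot\delta q(t)]$. What remains is $\delta p\cdot\frac{d}{dt}\delta q$ and a Taylor remainder of size at most $\frac M2|\delta|^2$. Therefore
\[
I_0+N\le I_h-p(a+h)\cdot\delta q(a)+S\Sigma+\tfrac M2\ell S^2.
\]
Adding this to \eqref{eq:D} and using \eqref{eq:SS}, we obtain
\[
Q\le S\Sigma+\tfrac M2\ell S^2+\Lambda\Sigma^2\le C\sqrt\ell\,Q.
\]
For $\ell$ small this forces $Q=0$, and then $S=0$.
\end{proof}

We also need to know that the flow returns to a set of positive measure. The following lemma plays a role similar to that of the density arguments of Champion and De Pascale \cite{CDP}. We write $|E|$ for the Lebesgue measure of $E$.

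\begin{lemma}\label{lem:return}
Let $E\subset\R^n$ be compact with $|E|>0$, and let $\beta:E\to\R^n$ be continuous. Suppose that a bounded function $u$ has an upper $\Lambda$-bound at $(y,\beta(y))$ for all $y\in E$, or a lower $\Lambda$-bound at all these points. Fix $b\ge0$. Then, for every sufficiently small $|h|$ with $b+h\ge0$, there is $y\in E$ such that the characteristic with $z(b)=(y,\beta(y))$ satisfies $q(b+h)\in E$.
\end{lemma}

\begin{proof}
We claim that $\beta$ is Lipschitz on a compact set $E'\subset E$ of positive measure. To prove this we may assume the upper bounds, after changing the signs of $u$ and $\beta$. The function
\[
\bar u(w)=\inf_{y\in E}\big\{u(y)+\beta(y)\cdot(w-y)+\Lambda|w-y|^2\big\}
\]
is semiconcave, equals $u$ on $E$, and has $\beta(y)$ as a supergradient at each $y\in E$. By Alexandrov's theorem \cite[Theorem 14.25]{V}, its superdifferential is differentiable almost everywhere. As $\beta$ is bounded, the compact sets
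\[
\{y\in E;\ |\beta(y')-\beta(y)|\le j|y'-y|\text{ for all }y'\in E\},\qquad j\in\mathbb N,
\]
cover almost all of $E$. This proves the claim.

On $E'$, the map $F_h:y\mapsto q(b+h)$ satisfies $|F_h-\mathrm{id}|\le C|h|$ and $\mathrm{Lip}(F_h-\mathrm{id})\le C|h|$. Hence $|F_h(E')|\ge(1-C|h|)^n|E'|$. Both $E'$ and $F_h(E')$ lie in the closed $C|h|$-neighbourhood of $E'$, whose measure tends to $|E'|$ as $h\to0$. For small $|h|$ they cannot be disjoint.
\end{proof}

\section{Selecting an end time that is the hitting time of a barrier}\label{sec:barrier}

Let $G$ be a continuous convex function on $\R^+$. An optimal dynamic plan is \emph{$G$-extremal} if, among optimal dynamic plans, it minimizes $\int G(\tau)\,dP$ in case \CC, or maximizes it in case \DD. Such plans exist by Proposition~\ref{prop:dual}, and they form a convex set.

Following \cite{BCH}, we say that $\omega=(\gamma,\tau)$ and $\omega'=(\gamma',\tau')$ form a \emph{stop-go pair} if
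\begin{equation}\label{eq:stopgo}
\gamma'(t)=\gamma(\tau)\qquad\text{for some } t\in[0,\tau')\text{ with }\tau\prec t.
\end{equation}

\begin{lemma}\label{lem:stopgo}
If $G$ is strictly convex, every $G$-extremal plan is concentrated on a $\sigma$-compact subset of $\cC$ that contains no stop-go pair. If $K$ is strictly monotone in time, then $\cC$ itself contains no stop-go pair.
\end{lemma}

\begin{proof}
Let $\omega,\omega'\in\cC$ satisfy \eqref{eq:stopgo}. Let $\omega_1$ follow $\gamma$ up to time $\tau$, and then $\gamma'(\cdot+t-\tau)$ up to time $\tau_1=\tau+\tau'-t$. Let $\omega_2=(\gamma',t)$. By \eqref{eq:mono},
\[
I(\omega_1)+I(\omega_2)\le I(\omega)+I(\omega'),
\]
with strict inequality if $K$ is strictly monotone. The new paths have the same starting points as the old ones, and their end points are exchanged. By \eqref{eq:weak}, equality must hold and $\omega_1,\omega_2\in\cC$. This proves the second assertion.

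The sum of the end times is unchanged. In case \CC, both $t$ and $\tau_1$ lie strictly between $\tau$ and $\tau'$. In case \DD, both $\tau$ and $\tau'$ lie strictly between $t$ and $\tau_1$. Put $G_*=G$ in case \CC{} and $G_*=-G$ in case \DD. Then
\begin{equation}\label{eq:gain}
G_*(\tau_1)+G_*(t)<G_*(\tau)+G_*(\tau').
\end{equation}

For $(x,y)\in X\times Y$, let $c_2(x,y)$ be the minimum of $G_*(\tau)$ over paths of $\cC$ from $x$ to $y$, and $+\infty$ if there is none. This function is lower semicontinuous and bounded below. By measurable selection, any $\pi\in\Pi(\mu,\nu)$ with $\int c_2\,d\pi<\infty$ lifts to a dynamic plan on $\cC$ with $\int G_*(\tau)\,dP=\int c_2\,d\pi$. Hence, under a $G$-extremal plan, $G_*(\tau)=c_2(\gamma(0),\gamma(\tau))$ almost surely, and the law of the end points is optimal for $c_2$.

An optimal coupling of finite cost, for a lower semicontinuous cost with values in $[0,\infty]$, is concentrated on a cyclically monotone Borel set \cite[Theorem 3.2]{AP}. We apply this to $c_2$ plus a constant. By \eqref{eq:gain}, no stop-go pair can be formed from paths of $\cC$ that have their end points in this set and satisfy $G_*(\tau)=c_2(\gamma(0),\gamma(\tau))$. Inner regularity gives a $\sigma$-compact set of such paths with full measure.
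\end{proof}

\begin{proposition}\label{prop:nosplit}
Let $\Gamma\subset\cC$ be $\sigma$-compact and contain no stop-go pair. In case \DD, assume also that $\tau>0$ on $\Gamma$. Then Lebesgue almost every point of $\R^n$ is the starting point of at most one path of $\Gamma$, and the end point of at most one path of $\Gamma$.
\end{proposition}

\begin{proof}
Let $T$ bound the end times on $\cC$.

\emph{Starting points.} Suppose that the $\sigma$-compact set of points at which two paths of $\Gamma$ start has positive measure. We apply Rademacher's theorem, Lemma~\ref{lem:zero}, measurable selection and Lusin's theorem. They give a compact set $E$ with $|E|>0$, on which $\nabla\phi$ exists and is continuous, and continuous functions $t_1<t_2$ on $E$ such that
\[
(\gamma_x,t_1(x))\in\Gamma,\qquad(\gamma_x,t_2(x))\in\Gamma.
\]
We may assume that either $t_1>0$ on $E$ or $t_1\equiv0$ on $E$. The characteristics $z_x$ depend continuously on $x\in E$ and stay in a ball $B$ up to time $T$. Fix $x_0\in E$ such that every neighbourhood of $x_0$ meets $E$ in positive measure. To \emph{shrink} $E$ will mean to intersect it with a small closed ball around $x_0$.

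Suppose first that $t_1>0$, and put $\theta=t_1(x_0)$. By Lemma~\ref{lem:zero}, $(\theta,z_{x_0}(\theta))\in\cU$. After shrinking $E$, we find $\eta\in(0,\theta/2)$ and a compact $\cK\subset\cU$ such that, for all $x\in E$,
\[
\theta+2\eta<t_2(x),\qquad (t,z_x(t))\in\cK\quad\text{for }|t-\theta|\le2\eta.
\]
By Lemma~\ref{lem:bounds} there is $\Lambda$ such that $J(t,\cdot)$ has both $\Lambda$-bounds at $z_x(t)$, for all $x\in E$ and $|t-\theta|\le\eta$. Take $\varepsilon_0$ from Proposition~\ref{prop:rigid}, and let $\varepsilon=\min(\varepsilon_0,\eta)/3$. Shrink $E$ again so that $|t_1-\theta|<\varepsilon$ on $E$.

For $|t-\theta|\le\eta$ and $x,x'\in E$, Gronwall's lemma and Lemma~\ref{lem:slopes}(2) give
\[
|x-x'|\le C|z_x(t)-z_{x'}(t)|\le C(1+6\Lambda)\,|\gamma_x(t)-\gamma_{x'}(t)|.
\]
So $E$ is a Lipschitz image of the compact set $E_t=\{\gamma_x(t);\ x\in E\}$, and $|E_t|>0$. Uncountably many such sets cannot be pairwise disjoint. There are therefore $b\prec b'$ in $(\theta+\varepsilon,\theta+2\varepsilon)$ and $x,x'\in E$ with $\gamma_x(b)=\gamma_{x'}(b')$.

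Apply Proposition~\ref{prop:rigid} with
\[
a=t_1(x),\qquad h=b'-b,\qquad \tilde z=z_x,\qquad z=z_{x'}.
\]
We have $0<b-a<3\varepsilon$ and $|a+h-\theta|<2\varepsilon$. Condition (i) follows from \eqref{eq:J} and Lemma~\ref{lem:slopes}(1). Condition (ii) holds because $(\gamma_x,a)\in\cC$. Condition (iii) holds because $b'<t_2(x')$, and by the choice of $\Lambda$. We conclude that $\gamma_{x'}(a+h)=\gamma_x(a)$. Since $a\prec a+h$ and $a+h<t_2(x')$, the paths $(\gamma_x,t_1(x))$ and $(\gamma_{x'},t_2(x'))$ form a stop-go pair. This is a contradiction.

Suppose next that $t_1\equiv0$, so that we are in case \CC. By Lemma~\ref{lem:zero}, $(0,z_{x_0}(0))\in\cU$. After shrinking $E$, there is $\eta>0$ such that $t_2>\eta$ on $E$, and $(t,z_x(t))$ stays in a compact subset of $\cU$ for $t\le\eta$ and $x\in E$. By Lemma~\ref{lem:bounds}, $\phi$ has a lower $\Lambda$-bound at $(x,\nabla\phi(x))$ for all $x\in E$. Lemma~\ref{lem:return} gives $h\in(0,\eta)$ and $x'\in E$ with $x:=\gamma_{x'}(h)\in E$. Then $(\gamma_x,0)$ and $(\gamma_{x'},t_2(x'))$ form a stop-go pair, which is again a contradiction.

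\emph{End points.} Suppose that the second assertion fails. As before, we obtain a compact set $E$ with $|E|>0$, on which $\nabla\psi$ exists and is continuous, and continuous functions $t_1\prec t_2$ such that paths of $\Gamma$ end at $y\in E$ at both times $t_1(y)$ and $t_2(y)$. In both cases $t_2>0$. Let $z^y=(\gamma^y,p^y)$ be the characteristic with $z^y(t_2(y))=(y,\nabla\psi(y))$, so that $(\gamma^y,t_2(y))\in\Gamma$.

Choose $y_0$ in the same way as $x_0$, and put
\[
b=\tfrac12\big(t_1(y_0)+t_2(y_0)\big),\qquad d=|t_2(y_0)-t_1(y_0)|.
\]
By Lemma~\ref{lem:zero}(2), after shrinking $E$ around $y_0$ we find $\eta\in(0,d/8)$ and a compact $\cK\subset\cU$ such that, for $y\in E$,
\begin{gather*}
|t_i(y)-t_i(y_0)|<d/8\quad(i=1,2),\qquad t_2(y)>2\eta,\\
(t,z^y(t))\in\cK\quad\text{for } t\in[t_2(y)-2\eta,\,t_2(y)].
\end{gather*}
By Lemma~\ref{lem:bounds}, $J(t,\cdot)$ has an upper $\Lambda$-bound at $z^y(t)$ for $t\in[t_2(y)-\eta,t_2(y)]$. Since $\psi\le J(t_2(y),\cdot)$ with equality at $y$, the function $\psi$ has an upper $\Lambda$-bound at $(y,\nabla\psi(y))$.

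Let $B$ be a ball that contains, up to time $T$, every characteristic passing through some $(y,\nabla\psi(y))$, $y\in E$, at some time in $[0,T]$. Take $\varepsilon_0$ from Proposition~\ref{prop:rigid}. Lemma~\ref{lem:return} gives $\ell\in(0,\min(\eta,\varepsilon_0))$ and $y'\in E$ such that the characteristic $\tilde z$ with $\tilde z(b)=(y',\nabla\psi(y'))$ satisfies
\[
y:=\tilde q(b-\ell)\in E.
\]
Set $a=b-\ell$, $h=t_2(y')-b$ and $z=z^{y'}$. Our choices give $t_1(y)\prec a\prec a+h$. Condition (i) of Proposition~\ref{prop:rigid} holds by \eqref{eq:J}, because the two final momenta agree. Condition (ii) follows from
\[
\psi(y)\le J(a,y)\le J(t_1(y),y)=\psi(y).
\]
Condition (iii) holds because $[a+h,b+h]=[t_2(y')-\ell,t_2(y')]$. Hence $\gamma^{y'}(a+h)=y$. The path of $\Gamma$ that ends at $y$ at time $t_1(y)$ then forms a stop-go pair with $(\gamma^{y'},t_2(y'))$. This contradiction completes the proof.
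\end{proof}

A \emph{barrier} is a Borel set $R\subset\R^+\times\R^n$ such that $(t,y)\in R$ and $t\prec t'$ imply $(t',y)\in R$. We put
\[
\lambda=\begin{cases}0&\text{in case \CC},\\ \mu\wedge\nu&\text{in case \DD},\end{cases}
\qquad\mu^\circ=\mu-\lambda,\qquad\nu^\circ=\nu-\lambda.
\]
In particular, $\lambda=0$ whenever $\mu$ and $\nu$ are mutually singular. Let $P_\lambda$ be the measure on constant paths with $\tau=0$ that leaves $\lambda$ at rest.

\begin{theorem}\label{thm:main}
Assume {\normalfont\ref{h1}--\ref{h4}} and either \CC{} or \DD. Suppose that at least one of $\mu^\circ$, $\nu^\circ$ is absolutely continuous. Then there is exactly one optimal dynamic plan $P^*$ that is $G$-extremal for $G(t)=t^2$. It has the form $P^*=P_\lambda+P^\circ$, and the following hold.
\begin{enumerate}
\item If $\mu^\circ$ is absolutely continuous, there is a barrier $R$ such that $P^\circ$ is the image of $\mu^\circ$ under $x\mapsto(\gamma_x,\tau_R(x))$, where
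\[
\tau_R(x)=\min\{t\ge0;\ (t,\gamma_x(t))\in R\}.
\]
Thus $x\mapsto\gamma_x(\tau_R(x))$ is an optimal map from $\mu^\circ$ to $\nu^\circ$, and
\[
V(\mu,\nu)=\int c\big(x,\gamma_x(\tau_R(x))\big)\,d\mu^\circ(x).
\]
No other optimal dynamic plan has this form, whatever the barrier. Moreover, $P^*$ is $G$-extremal for every continuous convex $G$.

\item If $\nu^\circ$ is absolutely continuous, there is a Borel function $s$ such that $P^\circ$ is the image of $\nu^\circ$ under $y\mapsto(\gamma^y,s(y))$. Here $\gamma^y$ is the projection of the characteristic with $z(s(y))=(y,\nabla\psi(y))$.

\item If $K$ is strictly monotone in time, then $P^*$ is the only optimal dynamic plan, and the law of its end points is the only optimal transport plan. In the situation of {\normalfont(1)}, $\tau_R(x)$ is then, for $\mu^\circ$-a.e.\ $x$, the first time (in case \DD, the first positive time) at which $J(t,\gamma_x(t))=\psi(\gamma_x(t))$.

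\item If $K$ is strictly monotone in time, then all minimizers of the Eulerian problem have the same stopping distribution $\tilde\rho$, density $m_t$ and velocity $v$. If, in addition, the maximizer in \eqref{eq:H} is always unique, then the Eulerian minimizer $(\rho,\tilde\rho)$ is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ be strictly convex and let $P$ be $G$-extremal. Put $P^\circ=P$ in case \CC{} and $P^\circ=P|_{\{\tau>0\}}$ in case \DD. By Lemma~\ref{lem:stopgo}, $P^\circ$ is concentrated on a set $\Gamma$ that satisfies the hypotheses of Proposition~\ref{prop:nosplit}.

\emph{The mass at rest.} In case \DD, no path of $\Gamma$ starts at the end point of a path of $\Gamma$, since \eqref{eq:stopgo} would then hold with $t=0$. The initial and final marginals of $P^\circ$ are thus mutually singular. Their difference is $\mu-\nu$, so they equal $\mu^\circ$ and $\nu^\circ$. Hence $P=P_\lambda+P^\circ$ in both cases.

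\emph{Uniqueness and proof of {\normalfont(2)}.} Suppose that $\mu^\circ$ is absolutely continuous. By Proposition~\ref{prop:nosplit}, we may replace $\Gamma$ by a $\sigma$-compact subset of full $P^\circ$-measure whose paths start at distinct points, at all of which $\phi$ is differentiable. The map $\omega\mapsto\gamma(0)$ then has a Borel inverse on the image of $\Gamma$. By Lemma~\ref{lem:zero}, this inverse has the form $x\mapsto(\gamma_x,\tau(x))$, and it sends $\mu^\circ$ to $P^\circ$. If $\nu^\circ$ is absolutely continuous, the same argument with end points gives the representation in (2).

Now apply this to the average of two $G$-extremal plans $P_1$ and $P_2$. Both $P_1^\circ$ and $P_2^\circ$ are concentrated on the resulting set $\Gamma$, so they are images of the same measure under the same map. The $G$-extremal plan is therefore unique.

\emph{The barrier in {\normalfont(1)}.} With $\Gamma$ reduced as above, put
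\[
R=\{(t,y);\ \gamma(\tau)=y\text{ and }\tau\preceq t\text{ for some }(\gamma,\tau)\in\Gamma\}.
\]
This is a $\sigma$-compact barrier, and every path of $\Gamma$ ends in it. Suppose that $(\gamma_x,\tau)\in\Gamma$ and $(t,\gamma_x(t))\in R$ for some $t<\tau$. Then there is $(\gamma_{x'},\tau')\in\Gamma$ with $\gamma_{x'}(\tau')=\gamma_x(t)$ and $\tau'\preceq t$. As there is no stop-go pair, $\tau'=t$.

We claim that $x'=x$. This is clear if $t=0$, so let $t>0$. Since $J(t,\gamma_x(t))=\psi(\gamma_x(t))$, we have $(\gamma_x,t)\in\cC$. Lemma~\ref{lem:zero} gives $(r,z_x(r))\in\cU$ for $r\in[t,\tau]$. The path that follows $\gamma_{x'}$ on $[0,t]$ and $\gamma_x$ on $[t,\tau]$ belongs to $\cC$. By the same lemma, $\gamma_{x'}=\gamma_x$ on $[t,\tau]$. Along this arc $L$ is differentiable in $v$, so $p_{x'}=D_vL=p_x$ there. Uniqueness for Hamilton's equations proves the claim.

Two different paths of $\Gamma$ would thus start at $x$, which has been excluded. Hence $\tau(x)=\tau_R(x)$ for $\mu^\circ$-a.e.\ $x$.

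\emph{Uniqueness among barrier plans.} We adapt the argument of Loynes \cite{Lo}. Suppose that barriers $R$ and $R'$ both give optimal plans as in (1). Write $e(x)=\gamma_x(\tau_R(x))$ and $e'(x)=\gamma_x(\tau_{R'}(x))$. For each $y$, the sections $R_y$ and $R'_y$ are comparable under inclusion. The set
\[
Z=\{y;\ R'_y\subset R_y\}
\]
is coanalytic, hence universally measurable. If $e'(x)\in Z$, then $\tau_R(x)\le\tau_{R'}(x)$. If $e(x)\notin Z$, then $\tau_{R'}(x)\le\tau_R(x)$. These two events are disjoint, since together they would give $e(x)=e'(x)$. So $\{e'\in Z\}\subset\{e\in Z\}$. Both sets have $\mu^\circ$-measure $\nu^\circ(Z)$, and they agree up to a null set.

It follows that stopping at $\min(\tau_R,\tau_{R'})$ produces the final distribution $\nu^\circ|_Z+\nu^\circ|_{Z^c}=\nu^\circ$. Since $L>0$ for $t>0$, optimality of the two plans forces $\tau_R=\min(\tau_R,\tau_{R'})=\tau_{R'}$ $\mu^\circ$-almost everywhere.

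In particular, the $G$-extremal plan is the same for all strictly convex $G$. For a general convex $G$, apply this to $G(t)+\varepsilon t^2$ and let $\varepsilon\to0$. This completes the proof of (1).

\emph{Proof of {\normalfont(3)}.} Now $\cC$ contains no stop-go pair. The first two steps therefore apply to all optimal dynamic plans, with $\Gamma=\cC$ in case \CC{} and $\Gamma=\cC\cap\{\tau>0\}$ in case \DD. So there is only one such plan. Every optimal transport plan lifts to it, and is unique as well. Finally, suppose that $J(t,\gamma_x(t))=\psi(\gamma_x(t))$ for some $t<\tau_R(x)$, with $t>0$ in case \DD. Then $(\gamma_x,t)$ is a second path of $\Gamma$ starting at $x$. By Proposition~\ref{prop:nosplit}, this happens only on a null set.

\emph{Proof of {\normalfont(4)}.} By (3), the plan that Proposition~\ref{prop:euler} associates with any Eulerian minimizer is $P^*$. This determines $\tilde\rho$, the measure $m_t$ for a.e.\ $t$, and the field $v$ $m_t\,dt$-almost everywhere. Choose $p(t,q)$ with $D_pH(t,q,p(t,q))=v(t,q)$. The last assertion of Proposition~\ref{prop:euler} gives
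\[
p\cdot f(q,A)-K(t,q,A)=p\cdot v-L(t,q,v)=H(t,q,p)\qquad\rho_t\,dt\text{-a.e.}
\]
If maximizers in \eqref{eq:H} are unique, then $A=\mathbf a(t,q,v(t,q))$ almost everywhere, which determines $\rho$.
\end{proof}

\begin{remark}
Part {\normalfont(4)} answers the conjecture in \cite[Remark 5.6]{GKP}, without differentiability of $J$ and without disjoint supports. Uniqueness of the maximizer is part of hypothesis {\normalfont\textbf{H6}} of that paper. Some such condition is needed to determine the control variable, since two controls may have the same velocity and the same cost.
\end{remark}

\section{Examples and comparison with classical problems}\label{sec:examples}

Take $\bA=\R^n$, $f(q,A)=A$ and
\[
K(t,q,A)=\tfrac12|A|^2+U(t,q),\qquad\text{so that}\qquad H=\tfrac12|p|^2-U(t,q).
\]
Hypotheses \ref{h1}--\ref{h4} hold if $U$ is $C^2$, $\inf U>0$ and $D_qU$ is bounded. Theorem~\ref{thm:main} applies to every such $U$ that is monotone in time, whatever the zero set of $\partial_tU$.

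For $U\equiv\frac12$ we recover $c(x,y)=|x-y|$, and both \CC{} and \DD{} hold. They select different plans. Let $n=1$, and let $\mu$ and $\nu$ be uniform on $[0,1]$ and $[2,3]$. Every coupling is optimal, so strictness cannot be omitted from part (3) of the theorem.
\begin{enumerate}[label=\Alph*.]
\item Case \CC{} selects the map $x\mapsto x+2$, with barrier $\{y\in[2,3],\ t\ge2\}$.
\item Case \DD{} selects the map $x\mapsto3-x$, with barrier $\{y\in[2,3],\ t\le2y-3\}$.
\end{enumerate}
Here $J$ does not depend on time, and the contact set $\{J=\psi\}$ contains $\R^+\times[2,3]$. Without strict monotonicity, the contact set therefore cannot in general serve as the barrier.

When $U=k(t)$, the cost is a function $g$ of the distance. In the class considered below, $g$ is convex if $k$ is non-decreasing and concave if $k$ is non-increasing. Strictly concave costs leave the common mass at rest \cite{GM}, \cite{PPS}, so the measure $\lambda$ cannot be omitted in case \DD. The works \cite{BiBa} and \cite{PPS} allow nonsmooth costs that our hypotheses exclude, whereas Theorem~\ref{thm:main} allows dependence on position.

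Within this class, monotonicity is exactly the condition for Monge's problem to be solvable.

\begin{proposition}\label{prop:sharp}
Let $U=k(t)$, where $k\in C^2(\R^+)$ is positive, $\int_0^\infty k\,dt=\infty$, and $(t^2k)'>0$ for $t>0$. The following are equivalent:
\begin{enumerate}
\item an optimal map exists whenever $\mu$ and $\nu$ have disjoint compact supports and $\mu$ is absolutely continuous;
\item $k$ is monotone.
\end{enumerate}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} shows that (2) implies (1). For the converse, note that $c(x,y)=g(|y-x|)$, where
\[
g(r)=\min_{\tau>0}\Big\{\frac{r^2}{2\tau}+\int_0^\tau k\,dt\Big\}\qquad\text{for } r>0.
\]
The function $t^2k$ increases from $0$ to $\infty$. So the minimum is attained at the unique solution $\tau(r)$ of $2\tau^2k(\tau)=r^2$, and $\tau(\cdot)$ is an increasing diffeomorphism of $(0,\infty)$. Hence $g$ is $C^2$ on $(0,\infty)$, with $g'(r)=\sqrt{2k(\tau(r))}$.

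Suppose that $k$ is not monotone. Then neither is $g'$. There are thus disjoint compact intervals $O_1,O_2\subset(0,\infty)$ and a non-empty open interval $W\subset g'(O_1)\cap g'(O_2)$. Choose Borel maps $r_i:W\to O_i$ with $g'(r_i(w))=w$, and a vector $p_0$ with $|p_0|\in W$. Let $d$ and $d'$ be the least and greatest elements of $O_1\cup O_2$. Choose $N$ larger than the norm of the Hessian of $g(|\xi|)$ on $\{d/2\le|\xi|\le d'+d/2\}$, and put
\[
u(x)=p_0\cdot x+\tfrac N2|x|^2.
\]
Let $X$ be a closed ball around $0$, of radius less than $d/4$, on which $|\nabla u|\in W$. Let $\mu$ be uniform on $X$, and define
\[
y_i(x)=x+r_i(|\nabla u(x)|)\frac{\nabla u(x)}{|\nabla u(x)|},\qquad
\pi=\tfrac12(\mathrm{id},y_1)_\#\mu+\tfrac12(\mathrm{id},y_2)_\#\mu.
\]
The second marginal $\nu$ of $\pi$ has compact support disjoint from $X$.

For $y=y_i(x)$, the function $x'\mapsto u(x')+g(|y-x'|)$ is strictly convex on $X$, and its gradient vanishes at $x$. So $x$ is its only minimizer on $X$. It follows that $\pi$ is optimal, with potentials $u$ and $y\mapsto\min_{x'\in X}[u(x')+g(|y-x'|)]$. Any optimal plan must pair $\nu$-a.e.\ $y$ with this unique minimizer, so $\pi$ is the only optimal plan. Since $y_1\ne y_2$ everywhere, it is not induced by a map.
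\end{proof}

Taking $k=\frac12+\varepsilon\chi$, where $\chi\not\equiv0$ is smooth and supported in $(1,2)$, we see that arbitrarily small non-monotone perturbations of Monge's problem can fail to have an optimal map.

\begin{thebibliography}{99}

\bibitem{AC} L.~Ambrosio and G.~Crippa, \emph{Continuity equations and ODE flows with non-smooth velocity}, Proc. Roy. Soc. Edinburgh Sect. A 144 (2014), 1191--1244.

\bibitem{AKP} L.~Ambrosio, B.~Kirchheim and A.~Pratelli, \emph{Existence of optimal transport maps for crystalline norms}, Duke Math. J. 125 (2004), 207--241.

\bibitem{AP} L.~Ambrosio and A.~Pratelli, \emph{Existence and stability results in the $L^1$ theory of optimal transportation}, Lecture Notes in Math. 1813, Springer, 2003, 123--160.

\bibitem{AM} R.~Assouline and D.~Manini, \emph{$L^1$ localization for extended-real-valued Lagrangians and the electromagnetic Monge problem}, arXiv:2611.37769.

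\bibitem{BCH} M.~Beiglb\"ock, A.~M.~G. Cox and M.~Huesmann, \emph{Optimal transport and Skorokhod embedding}, Invent. Math. 208 (2017), 327--400.

\bibitem{BB} P.~Bernard and B.~Buffoni, \emph{The Monge problem for supercritical Ma\~n\'e potentials on compact manifolds}, Adv. Math. 207 (2006), 691--706.

\bibitem{BiBa} S.~Bianchini and M.~Bardelloni, \emph{The decomposition of optimal transportation problems with convex cost}, arXiv:1409.0515.

\bibitem{CFM} L.~Caffarelli, M.~Feldman and R.~J. McCann, \emph{Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs}, J. Amer. Math. Soc. 15 (2002), 1--26.

\bibitem{CDP} T.~Champion and L.~De Pascale, \emph{The Monge problem in $\R^d$}, Duke Math. J. 157 (2011), 551--572.

\bibitem{CV} F.~H. Clarke and R.~B. Vinter, \emph{Regularity properties of solutions to the basic problem in the calculus of variations}, Trans. Amer. Math. Soc. 289 (1985), 73--98.

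\bibitem{DGKP} S.~Dweik, N.~Ghoussoub, Y.-H. Kim and A.~Z. Palmer, \emph{Stochastic optimal transport with free end time}, Ann. Inst. Henri Poincar\'e Probab. Stat. 57 (2021), 700--725.

\bibitem{DGP} S.~Dweik, N.~Ghoussoub and A.~Z. Palmer, \emph{Optimal controlled transports with free end times subject to import/export tariffs}, arXiv:1903.02126.

\bibitem{EG} L.~C. Evans and W.~Gangbo, \emph{Differential equations methods for the Monge--Kantorovich mass transfer problem}, Mem. Amer. Math. Soc. 137 (1999), no.~653.

\bibitem{Fa} A.~Fathi, \emph{Weak KAM Theorem in Lagrangian Dynamics}, lecture notes, 2008.

\bibitem{Fi} A.~Figalli, \emph{The Monge problem on non-compact manifolds}, Rend. Semin. Mat. Univ. Padova 117 (2007), 147--166.

\bibitem{GM} W.~Gangbo and R.~J. McCann, \emph{The geometry of optimal transportation}, Acta Math. 177 (1996), 113--161.

\bibitem{GKP} N.~Ghoussoub, Y.-H. Kim and A.~Z. Palmer, \emph{Optimal transport with controlled dynamics and free end times}, SIAM J. Control Optim. 56 (2018), 3239--3259; arXiv:1803.10874. Numbering refers to the arXiv version.

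\bibitem{Lo} R.~M. Loynes, \emph{Stopping times on Brownian motion: some properties of Root's construction}, Z. Wahrsch. Verw. Gebiete 16 (1970), 211--218.

\bibitem{Ma} J.~N. Mather, \emph{Action minimizing invariant measures for positive definite Lagrangian systems}, Math. Z. 207 (1991), 169--207.

\bibitem{PPS} P.~Pegon, D.~Piazzoli and F.~Santambrogio, \emph{Full characterization of optimal transport plans for concave costs}, Discrete Contin. Dyn. Syst. 35 (2015), 6113--6132.

\bibitem{P} L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze and E.~F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}, Interscience, 1962.

\bibitem{Root} D.~H. Root, \emph{The existence of certain stopping times on Brownian motion}, Ann. Math. Statist. 40 (1969), 715--718.

\bibitem{Rost} H.~Rost, \emph{Skorokhod stopping times of minimal variance}, Lecture Notes in Math. 511, Springer, 1976, 194--208.

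\bibitem{TW} N.~S. Trudinger and X.-J. Wang, \emph{On the Monge mass transfer problem}, Calc. Var. Partial Differential Equations 13 (2001), 19--31.

\bibitem{V} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
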